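# Online Multi-LLM Selection from One Bit of Feedback with Log-Concave Reward Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that assigns $N$ of $K$ large language models (LLMs) to a task is often told only whether the task succeeded. We study online selection from this single bit, when the probability of task success is a nondecreasing function $g$ of the number of successful LLMs. We give a polynomial-time algorithm, *Tally*, that does not know $g$. For concave $g$, its regret against the exact optimum is $\tilde O(\sqrt{NKT})$. Success probabilities may vary with the query, provided the same $N$ LLMs are always best. For log-concave $g$, which includes majority voting and conjunction, and for independent stationary LLMs, the same bound holds with an additive start-up term.

For $K\ge 3N$ we prove lower bounds that match the $\sqrt{NKT}$ rate. Together with a variant of *Tally*, they determine the stationary minimax regret of every log-concave task at every horizon, up to factors polynomial in $N$ and $\ln(KT)$. For a task that needs $m$ successes, it is $\min\{T,\sqrt{KT}+\binom Km/\binom Nm\}$. Finally, for known disjunctive, additive and conjunctive rewards with known prices, a computationally inefficient algorithm attains the corresponding rates under a long-term budget.

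## 1 Introduction

Applications increasingly use several LLMs for one task, and the right team has to be learned from users. Dai et al. [1] formulated this as a combinatorial bandit with three reward models: any successful LLM suffices (AWC), successes add up (SUC), or every LLM must succeed (AIC). Under a long-term budget they obtain regret $\tilde O(\sqrt{NKT}/o^*)$, where $o^*$ is the smallest probability of observing a whole team. For AWC, their benchmark is a $1-1/e$ fraction of the optimum.

That guarantee requires the outcome of every queried LLM, and it requires the reward model to be known. A user who receives a merged answer, the result of a vote, or a finished project supplies neither. The user accepts or rejects the result. We ask what can be learned from this one bit.

The obstacle is that these rewards can be arbitrarily flat. Replacing a member hardly matters when the team almost always succeeds or almost always fails. Individual qualities may then be very hard to estimate, and bounds that depend on a minimum slope become vacuous. We show that, for log-concave tasks and independent LLMs, flatness costs only an additive term. Our contributions are the following.

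**One Algorithm for Unknown Tasks.** *Tally* samples teams uniformly from a shrinking pool and compares how often each LLM appears in a successful team. For concave tasks its regret is $\tilde O(\sqrt{NKT})$, with no approximation factor and no slope condition. Queries and tasks may change adversarially as long as the best $N$ LLMs stay the same (Theorem 1).

**A Local-to-Global Inequality.** For log-concave tasks, we bound the suboptimality of a random team using only the gains from single swaps (Lemma 3). For independent stationary LLMs, this gives regret $\tilde O(\sqrt{NKT})$ plus a start-up term (Theorem 2).

**Lower Bounds for Every Log-Concave Task.** For $K\ge3N$, both terms are necessary. We determine the first up to logarithms and the second up to logarithms and a polynomial in $N$. For threshold tasks, correlation through the query makes the start-up cost multiply $\sqrt T$, so independence cannot be dropped (Theorem 3).

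**Long-Term Budgets.** For AWC, SUC and AIC with known task type and prices, a separate, inefficient algorithm attains these rates against the best budget-feasible randomized selection (Theorem 4).

## 2 Related Work and Motivation

### 2.1 Related Work

**Feedback on Individual Arms.** General $\sqrt T$ guarantees are available when each probed arm reveals its outcome [2, 3, 4]. For AWC without prices, seeing the position of the first success gives minimax regret $\tilde\Theta(\sqrt{KT})$ [5].

**Feedback on the Whole Action.** Rejwan and Mansour [6] treat linear rewards. For nonlinear rewards and stochastically ordered arms, Agarwal et al. [7] obtain regret of order $T^{2/3}$. The closest work is their later algorithm DART [8]. It samples undecided arms at random, accepts or rejects them, and has regret $\tilde O(N^{3/2}\sqrt{KT})$ in our notation. Its constants come from two-sided continuity conditions that do not hold uniformly for AWC, AIC or voting.

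Simchowitz et al. [9] study best-set identification for AWC. For submodular rewards, $\sqrt T$ bounds are known against a $1-1/e$ fraction of the optimum; see [10] and the comparison in [11]. For general submodular rewards, exact $\sqrt T$ regret requires a coefficient exponential in $N$ [12]. A start-up cost followed by a regular learning phase also appears in ridge bandits [13], where the reward depends on one linear form. Majority rewards are not of that kind.

**Origins of the Techniques.** *Tally* uses the accept/reject scheme of [6, 8]. Comparing counts under symmetric randomization, and the leave-one-out argument in Theorem 3(a), follow TopRank [14]. Charging cumulative gaps up to elimination follows Suk and Kpotufe [15]. Theorem 4 combines phased elimination [16], volumetric spanners [17] and inverse binomial sampling [18]. To our knowledge, Lemma 3(c) and the resulting minimax rates are new.

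### 2.2 Motivation

**Two Kinds of Flatness.** Under AWC with many strong LLMs, swaps barely change the reward, but a random team is already nearly optimal. Under AIC with only $N$ competent LLMs, swaps also barely change the reward, and a random team is nearly worthless. A third situation would be much worse: a noisy plateau at half the optimal reward, hiding a better team. Lemma 3 shows that log-concavity and independence exclude it.

## 3 Problem Formulation

**Versatile Reward Models.** The LLMs form a set $\mathcal K=\{1,\dots,K\}$. A *team* is a subset of size $N$, where $1\le N<K$. A *task* is a nondecreasing function $g:\{0,\dots,N\}\to[0,1]$ with $g(0)=0$ and $g(N)=1$. For $\boldsymbol\mu\in[0,1]^K$ and independent $X_k\sim\mathrm{Bernoulli}(\mu_k)$, the reward of $S$ is
$$r_g(S;\boldsymbol\mu)=\mathbb E\,g\Big(\sum_{k\in S}X_k\Big).$$

A task is *log-concave* if $g(j)^2\ge g(j-1)g(j+1)$ for $0<j<N$. This class contains:

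- every concave task, including AWC, $g(j)=\mathbb I\{j\ge1\}$, and normalized SUC, $g(j)=j/N$;
- every *threshold task* $g(j)=\mathbb I\{j\ge m\}$, including majority voting and AIC ($m=N$).

**Online Learning Protocol.** In round $t\le T$, the environment fixes a hidden pair $(g_t,\boldsymbol\mu_t)$. The learner then draws a team $S_t$ and sees only a bit $Y_t$ with conditional mean $r_{g_t}(S_t;\boldsymbol\mu_t)$. We consider two models.

- In the **stationary model**, $(g_t,\boldsymbol\mu_t)=(g,\boldsymbol\mu)$ for all $t$, and $S^*$ consists of $N$ LLMs with the largest means.
- In the **ranked model**, $(g_t,\boldsymbol\mu_t)$ may be random and depend on the past. There is a fixed team $S^*$ with $\mu_{t,i}\ge\mu_{t,j}$ for all $t$, $i\in S^*$ and $j\notin S^*$.

The ranked model contains the stationary one. It allows drift, and it allows correlation caused by the difficulty of a shared query.

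**Regret.** The team $S^*$ is optimal in every round, and
$$R(T)=\mathbb E\sum_{t=1}^T\big(r_{g_t}(S^*;\boldsymbol\mu_t)-r_{g_t}(S_t;\boldsymbol\mu_t)\big).$$
A tilde over $O$, $\Omega$ or $\Theta$ hides powers of $\ln(KT)$.

**Start-Up Cost.** Let $b_j=\mathbb E\,g(|S\cap\{1,\dots,j\}|)$ for a uniformly random team $S$, and define
$$B=\max_{1\le j\le N}\frac{g(j)}{b_j+1/T}.\tag{1}$$
This measures the reward lost while waiting for a first success when only $j$ LLMs are competent. For threshold $m$, $B$ is within a factor of two of $\min\{T,\binom Km/\binom Nm\}$.

**Budget Consideration.** Prices appear only in Theorem 4. There, LLM $k$ has known expected price $c_k\ge0$, and a set $S$ costs $\sum_{k\in S}c_k$. A distribution over sets is *feasible* if its expected cost is at most $\rho$, and we assume that one exists. As in [1], AWC may then use any set of size at most $N$.

## 4 Algorithm Design

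We use the local-cloud architecture of [1]. The *state* consists of a set $A$ of fixed LLMs and a disjoint pool $U$ of undecided ones. Write
$$n=N-|A|,\qquad u=|U|,\qquad v=u-n.$$
The state is *active* if $n,v\ge1$, and *valid* if $A\subseteq S^*\subseteq A\cup U$. A valid state that is not active always produces $S^*$.

> **Algorithm 1: Tally**
>
> Set $A=\emptyset$ and $U=\mathcal K$. For $t=1,\dots,T$:
> 1. Play $S_t=A\cup(\text{a uniformly random }n\text{-subset of }U)$ and observe $Y_t$.
> 2. While the state is active and a rule below applies to some window $[s,t]$, apply it and update the state.

### 4.1 Procedures by Local Server

**Success Counts.** For a window $I$ of consecutive rounds, let
$$W_k(I)=\sum_{t\in I}Y_t\,\mathbb I\{k\in S_t\}.$$
Let $M_k(I)$ be the sum of the conditional means of these terms, each given the past and $(g_t,\boldsymbol\mu_t)$. Put $L=\ln(2KT^4)$ and $w=6\sqrt L$.

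**Lemma 1.** *With probability at least $1-1/T$, every $k$ and $I$ satisfy $|\sqrt{W_k(I)}-\sqrt{M_k(I)}|\le w/2$.*

The proof is in Appendix B.1.

**Update Rules.** For $i,j\in U$, say that $i$ *beats* $j$ in $I$ if $\sqrt{W_i(I)}-\sqrt{W_j(I)}>w$. Each rule refers to one window.

- **Drop.** Remove from $U$ an LLM that is beaten by at least $n$ members of $U$.
- **Standard fix.** Move to $A$ an LLM that beats at least $v$ members of $U$.
- **Cautious fix.** Move to $A$ a set $P\subset U$ with $1\le|P|\le n$ if every member of $P$ beats every member of $U\setminus P$.

*Standard Tally* uses the first two rules. *Cautious Tally* uses the first and third. Both run in time polynomial in $K$ and $T$, and neither uses $g$.

### 4.2 Procedures by Scheduling Cloud

The cloud receives $(A,U)$ and draws the team. The draw treats all members of $U$ symmetrically, so an LLM with a larger mean has at least as large an expected count. This holds for every task.

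## 5 Performance Analysis

All proofs are in the appendices.

**Theorem 1 (Concave Tasks).** *In the ranked model with every $g_t$ concave, standard Tally satisfies*
$$R(T)=O\Big(\sqrt{NKT\,\ln K\,\ln(KT)}\Big).$$

**Remark 1.** Theorem 1 also covers the maximum of independent $[0,1]$-valued scores, when the top $N$ score distributions stochastically dominate the others. Reporting whether the maximum exceeds a uniform random level $z$ is AWC with $\mu_{t,k}=\Pr[\text{score}_k>z]$.

**Theorem 2 (Log-Concave Tasks).** *In the stationary model, let $g$ be log-concave and let $m=\min\{j:g(j)>0\}$. Standard Tally satisfies*
$$R(T)=\tilde O\Big(\sqrt{NKT}+N^4\tbinom Km/g(m)\Big),$$
*and cautious Tally satisfies*
$$R(T)=\tilde O\big(N^{3/2}\sqrt{KT}+N^6B\big).$$

**Theorem 3 (Lower Bounds).** *Let $K\ge3N$ and let $g$ be any log-concave task. For every learner, even one that knows $g$:*

*(a) Some stationary instance has $R(T)=\Omega(\min\{T/\ln(2N),\sqrt{NKT}\})$. For AWC this remains true if smaller sets may be played.*

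*(b) Some stationary instance has $R(T)\ge(B-4)/8$.*

*(c) If $g$ is the threshold $m$, some ranked instance with i.i.d. $\boldsymbol\mu_t$ has*
$$R(T)=\Omega\Big(\min\Big\{T,\sqrt{T\tbinom Km/\tbinom Nm}\Big\}\Big).$$

Theorem 2, Theorem 3(a,b) and the trivial bound $R(T)\le T$ give the following.

**Corollary 1.** *For $K\ge3N$ and every log-concave $g$, the stationary minimax regret equals*
$$\min\{T,\sqrt{KT}\}+B$$
*up to factors polynomial in $N$ and $\ln(KT)$. For all sufficiently large $T$, it is $\tilde\Theta(\sqrt{NKT})$.*

**Remark 2.** For fixed $N$, a task that needs $m$ successes has stationary minimax regret $\tilde\Theta(\min\{T,K^m+\sqrt{KT}\})$. By part (c), correlation through the query raises the coefficient of $\sqrt T$ to order at least $K^{m/2}$. For AWC, comparison with [5] shows that losing the identity of the successful LLM costs a factor $\tilde\Theta(\sqrt N)$ once $T\ge NK$.

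**Theorem 4 (Long-Term Budget).** *In the stationary model, suppose that the prices are known and that the task is known and is AWC, SUC or AIC. There is a learner that plays a feasible distribution in every round. Its regret against the best feasible distribution is $\tilde O(\sqrt{NKT})$ for AWC and SUC, and $\tilde O\big(\sqrt{NKT}+N\binom KN\big)$ for AIC.*

**Remark 3.** Theorem 3 applies here by taking zero prices. For AWC, Theorem 4 attains the rate of [1] from one bit per round, without the factors $1/o^*$ and $1-1/e$. Unlike [1], it assumes known prices, and its learner enumerates all sets.

## 6 Conclusion

One bit per round suffices to learn the best team at the rate $\sqrt{NKT}$ without knowing the task. For concave tasks this requires only a persistent best team. For log-concave tasks it holds for independent stationary LLMs, after a start-up cost that is unavoidable. We have not found the exact power of $N$ in that cost, or one algorithm with the better term from each bound in Theorem 2. Budgets for general log-concave tasks, unknown prices, and an efficient version of Theorem 4 also remain open.

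## Appendix A: Reward Analysis

### A.1 Diminishing Returns

For $y\in[0,1]^N$, let $F(y)$ be the reward of a team with means $y$. The function $F$ is symmetric, nondecreasing, and affine in each coordinate.

**Lemma 2.** *If $g$ is concave, $\partial_kF$ is nonincreasing in every coordinate. If $g$ is log-concave, $\partial_k\ln F$ is nonincreasing in every coordinate on $\{F>0\}$.*

*Proof.* Averaging out a coordinate with mean $x$ replaces the sequence $g_j=g(j)$ by $h_j=(1-x)g_j+xg_{j+1}$. This preserves monotonicity and concavity. It also preserves log-concavity, because
$$h_j^2-h_{j-1}h_{j+1}=(1-x)^2(g_j^2-g_{j-1}g_{j+1})+x^2(g_{j+1}^2-g_jg_{j+2})+x(1-x)(g_jg_{j+1}-g_{j-1}g_{j+2}).$$
The last bracket is clearly nonnegative if $g_{j-1}=0$. Otherwise all four values are positive, and we multiply the two log-concavity inequalities.

Average out all coordinates except $k\ne l$, leaving a sequence $e_0,e_1,e_2$. Then
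$$\partial_k\partial_lF=e_0-2e_1+e_2,\qquad F\,\partial_k\partial_lF-\partial_kF\,\partial_lF=e_0e_2-e_1^2.$$
These are nonpositive in the respective cases. In coordinate $k$ itself, $\partial_kF$ is a nonnegative constant and $F$ is nondecreasing. ∎

### A.2 From Single Swaps to the Optimal Team

Fix $(g,\boldsymbol\mu)$ and a state with $n\ge1$. Let $S$ be the random team, and write $f=r_g(\cdot\,;\boldsymbol\mu)$ and $p=n/u$. Define
$$f^*=f(S^*),\qquad \bar f=\mathbb Ef(S),\qquad s_k=\mathbb E[f(S)\mid k\in S],\qquad \sigma=\max_{k\in U}s_k.$$
The average of $s_k$ over $U$ is $\bar f$. By symmetry, for $i,j\in U$,
$$p(s_i-s_j)=\mathbb E\big[(f(S-j+i)-f(S))\,\mathbb I\{j\in S,\ i\notin S\}\big].\tag{2}$$
Hence $\mu_i\ge\mu_j$ implies $s_i\ge s_j$.

Now let the state be valid and active. Put $U^+=U\cap S^*$ and $U^-=U\setminus S^*$, which have sizes $n$ and $v$. Let $s^-$ be the average of $s_j$ over $U^-$, and define
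$$\Gamma=\sum_{i\in U^+}(s_i-s^-)=\frac1v\sum_{i\in U^+}\sum_{j\in U^-}(s_i-s_j).$$
Every summand is nonnegative, and $\bar f=s^-+\Gamma/u$.

**Lemma 3.** *In a valid active state:*

*(a) $\sigma\le\bar f+\Gamma$.*

*(b) If $g$ is concave, $f^*-\bar f\le\Gamma$.*

*(c) If $g$ is log-concave, $\bar f\,(f^*-\bar f)\le11f^*\,\Gamma$.*

*Proof.* The maximum $\sigma$ is attained in $U^+$, so $\Gamma\ge\sigma-s^-\ge\sigma-\bar f$. This proves (a).

**Step 1: Sum over improving swaps.** Let $d(S)=|S\setminus S^*|$ and
$$D(S)=\sum_{i\in S^*\setminus S}\ \sum_{j\in S\setminus S^*}\big(f(S-j+i)-f(S)\big).$$
Then $\mathbb Ed=pv$, and (2) gives $\mathbb ED=pv\,\Gamma$. Let $\tilde{\mathbb E}$ be expectation under the law with density $d/(pv)$. This density is at most $\min\{n,v\}\,u/(nv)\le2$, and $\tilde{\mathbb E}f=s^-$.

Match $S\setminus S^*$ with $S^*\setminus S$. Each matched swap raises one coordinate of $F$, and all of them together produce $S^*$. For concave $g$, Lemma 2 shows that $f^*-f(S)$ is at most the sum of the individual gains. The $d(S)^2$ pairs split into $d(S)$ matchings, so $d(S)(f^*-f(S))\le D(S)$. Taking expectations gives $f^*-s^-\le\Gamma$, which proves (b).

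Part (c) is trivial if $f^*=0$. Otherwise rescale $f$ so that $f^*=1$. If $f(S)>0$, Lemma 2 gives, for each matching,
$$1-f(S)\le\ln\frac1{f(S)}\le\sum_{(i,j)}\ln\frac{f(S-j+i)}{f(S)}\le\sum_{(i,j)}\frac{f(S-j+i)-f(S)}{f(S)}.$$
Thus $d\,f(1-f)\le D$, which also holds when $f(S)=0$. Therefore
$$\tilde{\mathbb E}[f(1-f)]\le\Gamma.\tag{3}$$

**Step 2: Bound the variance.** Inequality (3) still allows $f$ to be near $0$ on some teams and near $1$ on others. We exclude this next.

For $k,l\in U$, let $S^{kl}$ be the image of $S$ under the transposition $(k\,l)$, and let $\mathcal E_{kl}=\mathbb E(f(S^{kl})-f(S))^2$. The graph on $n$-subsets of a $u$-set, with single swaps as edges, has Laplacian spectral gap $u$ [19]. Equivalently,
$$\operatorname{Var}f\le\frac1{2u}\sum_{\{k,l\}\subseteq U}\mathcal E_{kl}.\tag{4}$$

Let $\mathcal E=\sum_{i\in U^+,j\in U^-}\mathcal E_{ij}$. Each improving swap gains an amount in $[0,1]$, so $\mathcal E\le2\,\mathbb ED=2pv\,\Gamma$.

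For $i,i'\in U^+$ and $j\in U^-$, we have $(i\,i')=(i\,j)(i'\,j)(i\,j)$. Transpositions preserve the law of $S$, so the triangle inequality gives $\sqrt{\mathcal E_{ii'}}\le2\sqrt{\mathcal E_{ij}}+\sqrt{\mathcal E_{i'j}}$. Averaging this with the symmetric bound and squaring yields
$$\mathcal E_{ii'}\le\tfrac92(\mathcal E_{ij}+\mathcal E_{i'j}).$$
Averaging over $j$, the pairs inside $U^+$ contribute at most $\frac{9n}{2v}\mathcal E$ to the sum in (4). Likewise, those inside $U^-$ contribute at most $\frac{9v}{2n}\mathcal E$. Hence
$$\operatorname{Var}f\le\frac1{2u}\cdot\frac{9u^2}{2nv}\cdot2pv\,\Gamma=\frac92\,\Gamma.$$

**Step 3: Combine.** Since $\tilde{\mathbb E}f=s^-$,
$$s^-(1-s^-)=\tilde{\mathbb E}[f(1-f)]+\tilde{\mathbb E}(f-s^-)^2\le\Gamma+\tilde{\mathbb E}(f-\bar f)^2\le\Gamma+2\operatorname{Var}f\le10\,\Gamma.$$
The map $x\mapsto x(1-x)$ is 1-Lipschitz on $[0,1]$, and $\bar f-s^-=\Gamma/u$. This proves (c). ∎

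## Appendix B: Proof Appendix

### B.1 Proof of Lemma 1

Fix $k$ and $I$. For $|\lambda|\le1$, a bit with conditional mean $x$ has conditional moment generating function at most $e^{x(\lambda+\lambda^2)}$. By Markov's inequality,
$$\lambda(W-M)\le\lambda^2M+L$$
except with probability $e^{-L}$. Take a union bound over $k$, $I$ and $\lambda=\pm j^{-1/2}$ for $j=1,\dots,T$. The total failure probability is at most $2KT^3e^{-L}=1/T$.

If $M<L$, the choice $j=1$ gives $|W-M|\le2L$. Otherwise $j=\lceil M/L\rceil$ gives $|W-M|\le3\sqrt{ML}$. In both cases $|\sqrt W-\sqrt M|\le3\sqrt L$. ∎

### B.2 Proof of Theorem 1

Here and in B.3 we work on the event of Lemma 1, whose failure adds at most $1$ to the regret. A subscript $t$ marks the quantities of A.2 in round $t$. Steps 1 and 2 apply to all tasks and both variants. Set $\kappa=1$ for standard *Tally* and $\kappa=N$ for cautious *Tally*.

**Step 1: The state stays valid.** An LLM in $U$ has been in $U$ from the start, so $M_k(I)=\sum_{t\in I}p_ts_{t,k}$. If $i$ beats $j$, then $M_i(I)>M_j(I)$. By (2), no member of $U^-$ beats a member of $U^+$.

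Thus a member of $U^+$ is beaten by at most $n-1$ others, and a member of $U^-$ beats at most $v-1$ others. If a cautiously fixed set $P$ contained a member of $U^-$, it would omit a member of $U^+$, who would then be beaten by it. So every rule preserves validity.

**Step 2: Bound the accumulated swap gains.** Let $\Lambda=3\log_2K$ and $Q=(34\kappa w)^2\Lambda NK$. We claim that every interval $I$ of active rounds satisfies
$$\sum_{t\in I}\Gamma_t\le2\sqrt{Q\sum_{t\in I}\bar f_t}+2Q.\tag{5}$$

Suppose no rule applies to a window, and sort its values $\sqrt{W_k}$, $k\in U$, as $Z_1\ge\dots\ge Z_u$. Then $Z_n-Z_u\le w$. In the standard variant $Z_1-Z_{n+1}\le w$. In the cautious variant $Z_a-Z_{a+1}\le w$ for all $a\le n$. Either way $Z_1-Z_u\le2\kappa w$. By Lemma 1, every $i\in U^+$ and $j\in U^-$ then satisfy $\sqrt{M_i}-\sqrt{M_j}\le3\kappa w$, and so
$$M_i-M_j\le6\kappa w\sqrt{M_i}.\tag{6}$$

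Both $n_t$ and $v_t$ are nonincreasing. Split $I$ into at most $\Lambda$ intervals $J$, on each of which $n_t\in[n_0,2n_0)$ and $v_t\in[v_0,2v_0)$ for some powers of two $n_0,v_0$. With $u_0=n_0+v_0$, we have $p_t\le2n_0/u_0$ and $p_tv_t\ge n_0v_0/u_0$ on $J$. Therefore
$$\sum_{t\in J}\Gamma_t\le\frac{u_0}{n_0v_0}\sum_{(i,j)}\ \sum_{t\in J:\ i\in U_t^+,\ j\in U_t^-}p_t(s_{t,i}-s_{t,j}).$$

At most $4n_0v_0$ pairs occur. For each pair, the inner sum runs over an initial segment of $J$, and its last term is at most $1$. The earlier terms form a window after which both LLMs stayed undecided, so (6) applies to them, with $M_i\le(2n_0/u_0)\sum_J\sigma_t$. Hence
$$\sum_{t\in J}\Gamma_t\le34\kappa w\sqrt{NK\sum_{t\in J}\sigma_t}+4K.$$

Write $x=\sum_I\Gamma_t$ and $y=\sum_I\bar f_t$. Summing over $J$ with Cauchy–Schwarz and Lemma 3(a) gives
$$x\le\sqrt{Q(x+y)}+Q/2\le\sqrt{Qy}+x/2+Q.$$
This is (5).

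**Step 3: Conclude.** The active rounds form an interval, and the other rounds have no regret. Lemma 3(b) and (5) give $R(T)\le2\sqrt{QT}+2Q+1$. Since also $R(T)\le T$, we obtain $R(T)\le5\sqrt{QT}$. ∎

### B.3 Proof of Theorem 2

Assume $f^*>0$. Put $\beta=\binom Km/g(m)$ for the standard variant and $\beta=2B$ for the cautious one. In the cautious case we may assume $f^*\ge2B/T$, since otherwise $R(T)<2B$.

**Step 1: Some LLM keeps collecting successes.** We show that every active round satisfies
$$\sigma_t\ge\frac{Kf^*}{N^2\beta}.\tag{7}$$

*Standard variant.* Choose $i$ uniformly from $U^+$ and draw $S$ conditioned on $i\in S$. The expected reward is at most $\sigma_t$.

With probability at least $f^*$, at least $m$ members of $S^*$ succeed. Condition on such an outcome, fix a set $J$ of $m$ of them, and let $\ell=|J\cap U|$. If $\ell=0$, then $J\subseteq S$. Otherwise $i\in J$ with probability at least $1/N$, and the rest of $J$ is then drawn with probability
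$$\prod_{h=1}^{\ell-1}\frac{n-h}{n-h+v}\ge\prod_{h=1}^{\ell-1}\frac h{h+K-N}\ge\binom{K-1}{m-1}^{-1}.$$
Thus $\sigma_t\ge g(m)f^*/\big(N\binom{K-1}{m-1}\big)$. Since $K\binom{K-1}{m-1}=m\binom Km$, this implies (7).

*Cautious variant.* Set the means outside $S^*$ to zero, and call the resulting reward $f^\circ\le f$. For a uniformly random team from $\mathcal K$, conditioning on the outcomes and using (1) gives
$$\mathbb Ef^\circ\ge f^*/B-1/T\ge f^*/\beta.$$
Since $f^\circ$ vanishes on teams disjoint from $S^*$,
$$\mathbb Ef^\circ\le\frac NK\sum_{i\in S^*}\mathbb E[f^\circ\mid i\in S].$$
By (2), fixing a best LLM therefore raises the mean of $f^\circ$ to at least $Kf^*/(N^2\beta)$.

In the stationary model, $i$ can beat $j$ only if $\mu_i>\mu_j$. So $A_t$, together with a best member $k$ of $U_t^+$, consists of $|A_t|+1$ LLMs with the largest means. Starting from the full pool, fix these in decreasing order of mean, and then remove the dropped LLMs, whose modified means are zero. Each step conditions on including a best member of the pool or on excluding a worst one. By (2), no step lowers the mean of $f^\circ$. The final law is that of $S_t$ given $k\in S_t$, which proves (7).

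**Step 2: Count the stalls.** A *stall* starts at a round with $\bar f_t<f^*/4$ that is not already in a stall. It continues as long as $\bar f_t\le f^*/2$. All its rounds are active.

A fix changes $\bar f$ by at most $f^*$, and there are at most $N$ fixes. A drop conditions on an event of probability $1-n/u$, so it changes $\bar f$ by at most $Nf^*/u$. Different drops have different values of $u\ge2$. The total variation of $\bar f$ over time is thus at most $N(1+\ln K)f^*$. Between consecutive stalls $\bar f$ falls by more than $f^*/4$, so there are $O(N\ln K)$ stalls.

**Step 3: Add up the regret.** In active rounds outside stalls, Lemma 3(c) gives $f^*-\bar f_t\le44\,\Gamma_t$. By (5), these rounds contribute $O(\sqrt{QT}+Q)$.

In a stall $I$, Lemma 3(c) gives $\bar f_t\le22\,\Gamma_t$. Substituting into (5) yields $\sum_I\Gamma_t\le92Q$. Lemma 3(a) gives $\sigma_t\le23\,\Gamma_t$. By (7), the regret of the stall is at most
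$$|I|f^*\le\frac{N^2\beta}K\sum_{t\in I}\sigma_t=O(QN^2\beta/K).$$

Now $Q=\tilde O(\kappa^2NK)$, and the term $Q$ is absorbed as in B.2. Summing over stalls gives $R(T)=\tilde O(\kappa\sqrt{NKT}+\kappa^2N^4\beta)$. ∎

### B.4 Proof of Theorem 3

We use the bound $\mathrm{KL}(\mathrm{Bernoulli}(x)\,\|\,\mathrm{Bernoulli}(y))\le(x-y)^2/(y(1-y))$.

**Part (a).** Let $\ell=\lceil\log_2(16N)\rceil$ and $\Delta=\min\{1/(2\ell),\sqrt{NK/T}/48\}$.

The function $\psi(y)=F(y,\dots,y)$ increases from $0$ to $1$, and $h=\psi'/\psi$ is nonincreasing by Lemma 2. Where $\psi=1/4$ we have $h\le4N$. Where $\psi=3/4$, concavity of $\ln\psi$ gives $h\ge\ln(4/3)>1/4$. Consider $\ell$ consecutive increments of $\psi$ of size $\Delta$, starting at $1/4$. On one of them $h$ falls by a factor of at most two. So there are $y_0<y_1$ with
$$\tfrac14\le\psi(y_0),\qquad\psi(y_1)=\psi(y_0)+\Delta\le\tfrac34,\qquad h(y_0)\le2h(y_1).$$

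On $[y_0,y_1]^N$, Lemma 2 places $\partial_k\ln F$ in $[h(y_1)/N,h(y_0)/N]$. Hence $\partial_kF$ varies by a factor of at most six. Raising the coordinates one by one from $y_0$ to $y_1$ gains $\Delta$ in total, so each gain lies in $[\Delta/(6N),6\Delta/N]$.

Let $\mathbb P_J$ be the law of the interaction with means $y_1$ on $J$ and $y_0$ elsewhere. Write a uniformly random $S^*$ as $J+i$, where $J$ is a uniform $(N-1)$-set and $i$ is uniform outside $J$. Let $T_i$ count the rounds that use $i$. For each $J$, the average of $\mathbb E_JT_i$ over $i$ is at most
$$\frac{NT}{K-N+1}\le\frac{3NT}{2K}\le\frac T2.$$
The chain rule gives $\mathrm{KL}(\mathbb P_J\|\mathbb P_{J+i})\le192\,\Delta^2\,\mathbb E_JT_i/N^2$. By Pinsker's and Jensen's inequalities, the average of $\mathbb E_{J+i}T_i/T$ is at most
$$\tfrac12+12\Delta\sqrt{T/(NK)}\le\tfrac34.$$
On average, then, the learner omits at least $N/4$ members of $S^*$ per round. Each omission costs at least $\Delta/(6N)$, so some instance has $R(T)\ge\Delta T/24$.

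Now allow smaller sets under AWC. Here $\partial_kF\ge1/4$ on $[y_0,y_1]^N$, so $y_1-y_0\le24\Delta/N$. A set of size $s\ge1$ has reward in $[s/(4N),3/4]$. Each of its members thus contributes divergence $O(\Delta^2/(Ns))$, and the total per round is $O(\Delta^2/N)$, as before. Smaller sets do not reduce the cost of omissions. The argument applies after shrinking $\Delta$ by a constant factor.

**Part (b).** Assume $B>4$ and let $j$ attain (1), so that $b_j<g(j)/4$. Give mean $1$ to a uniformly random $j$-set and mean $0$ to the rest. The optimal reward is $g(j)$.

The teams played under all-zero feedback do not depend on the hidden set. So the first success occurs in any given round with probability at most $b_j$, and
$$\mathbb EY_t\le b_j+(t-1)b_j\,g(j).$$
This is at most $g(j)/2$ for $t\le\lceil1/(4b_j)\rceil$. The average regret is at least $\frac12g(j)\min\{T,1/(4b_j)\}\ge B/8$.

**Part (c).** Let $a=\binom Km/\binom Nm\ge3$ and $\Delta=\min\{1/4,\sqrt{a/T}/5\}$. Hide a uniformly random $m$-set $J$. In each round, $\boldsymbol\mu_t$ is all ones with probability $1/2$, the indicator of $J$ with probability $\Delta$, and zero otherwise. This instance is ranked for any $S^*\supseteq J$, and the feedback has mean $\frac12+\Delta\,\mathbb I\{J\subseteq S_t\}$.

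Under fair-coin feedback, the average fraction of teams containing $J$ is $1/a$. Each such round contributes divergence at most $16\Delta^2/3$. By Pinsker's and Jensen's inequalities, the true average fraction is at most
$$\tfrac13+\sqrt{8\Delta^2T/(3a)}\le\tfrac23.$$
Some instance therefore has $R(T)\ge\Delta T/3$. ∎

### B.5 Proof of Theorem 4

Call a vertex of the polytope of feasible distributions a *plan*. Each plan uses at most two sets, and some plan is optimal. The regret of a fixed learner is continuous in $\boldsymbol\mu$, so assume $0<\mu_k<1$.

We first treat AWC and AIC. A *hit* means $Y_t=0$ for AWC and $Y_t=1$ for AIC. Its probability is $q(S)=e^{-\theta(S)}$, where $\theta(S)=\sum_{k\in S}\theta_k$ and $\theta_k$ is $-\ln(1-\mu_k)$ or $-\ln\mu_k$, respectively.

The learner runs phases with $\varepsilon=1,\frac12,\frac14,\dots$ and keeps a collection of surviving plans. For each set $S$ used by a survivor, let $\pi_S$ be a survivor giving $S$ the largest weight, and let $\lambda_S$ be that weight. Put
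$$n_1=\lceil CNL/\varepsilon\rceil,\qquad n_2=\lceil CNL/\varepsilon^2\rceil.$$
There are at most $(K+1)^N$ sets. For a large absolute constant $C$, all concentration statements below therefore hold together with probability $1-\tilde O(1/T)$.

**Step 1: Coarse estimates.** We obtain numbers $z_S$ such that
$$z_S>\varepsilon\ \Rightarrow\ \lambda_Sq(S)\in[z_S/2,\,2z_S],\qquad z_S\le\varepsilon\ \Rightarrow\ \lambda_Sq(S)\le2\varepsilon.\tag{8}$$
It suffices to have $|\sqrt{z_S}-\sqrt{\lambda_Sq(S)}|\le\sqrt\varepsilon/10$.

For AIC, play each $\pi_S$ for $n_1$ rounds. Let $z_S$ be the fraction of these rounds in which $S$ is played and hits. The argument of Lemma 1 gives the required accuracy.

For AWC, spend $n_1$ rounds on each $k$, playing $\{k\}$ with the largest feasible probability and $\emptyset$ otherwise. This probability is at least $\lambda_S$ for every $S\ni k$. If $\lambda_S\le\varepsilon$, set $z_S=0$, which satisfies (8).

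Otherwise every $k\in S$ is sampled at least $\lambda_Sn_1/2$ times. By the argument of Lemma 1, its empirical law has squared Hellinger error $O(L/(\lambda_Sn_1))$. This error is subadditive over products and does not increase on passing to an event. The plug-in estimate $\tilde q(S)$ thus satisfies
$$\big(\sqrt{\tilde q(S)}-\sqrt{q(S)}\big)^2\le\varepsilon/(100\lambda_S).$$
Set $z_S=\lambda_S\tilde q(S)$.

**Step 2: A small design.** Call $S$ *heavy* if $z_S>\varepsilon$, and put $x_S=z_S\mathbb I_S\in\mathbb R^K$. Choose heavy sets $P_1,\dots,P_{2K}$, with repetition allowed, maximizing the determinant of $V=\sum_jx_{P_j}x_{P_j}^\top$ on the span of the heavy vectors.

Some $j$ has $x_{P_j}^\top V^{-1}x_{P_j}\le1/2$. Replacing $P_j$ by a heavy set $S$ multiplies the determinant by at least $(1+x_S^\top V^{-1}x_S)/2$. Hence $x_S^\top V^{-1}x_S\le1$. With $a_j=x_{P_j}^\top V^{-1}x_S$, this gives
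$$x_S=\sum_ja_jx_{P_j},\qquad\sum_ja_j^2\le1.$$

**Step 3: Fine estimates.** Play each $\pi_{P_j}$ for $n_2$ fresh rounds. If the span is zero, play any survivor for $2Kn_2$ rounds instead. By (8) and a Chernoff bound, $P_j$ hits at least $\nu_j=\lceil n_2z_{P_j}/4\rceil$ times.

The numbers of misses before successive hits of $P_j$ are independent copies of a variable $G$ with $\Pr[G\ge i]=(1-q)^i$, where $q=q(P_j)$. The statistic $H=\sum_{i=1}^G1/i$ has mean
$$\sum_{i\ge1}(1-q)^i/i=\theta(P_j).$$
Moreover, $|H-\ln(1+G)|\le1$. Markov's inequality and a union bound give $\Pr[|\ln(q(1+G))|>x]\le2e^{-x}$. Thus $H-\theta(P_j)$ is subexponential with an absolute constant.

Let $\bar H_j$ average the first $\nu_j$ copies. For heavy $S$, define
$$\hat\theta(S)=z_S^{-1}\sum_ja_jz_{P_j}\bar H_j.$$
Then $z_S(\hat\theta(S)-\theta(S))$ is a weighted sum of independent centered subexponential variables. The weights are at most $4/n_2$ in absolute value. Their squares sum to at most $8/n_2$, since $z_{P_j}\le2$. Bernstein's inequality gives $|\hat\theta(S)-\theta(S)|\le\varepsilon/z_S<1$ for all heavy $S$.

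Estimate $q(S)$ by $e^{-\hat\theta(S)}$ for heavy sets and by $0$ for the others. By (8), each error, multiplied by $\lambda_S$, is at most $4\varepsilon$.

For SUC, skip Step 1 and use $x_S=\lambda_S\mathbb I_S/N$ for all sets in Step 2. The frequency with which $P_j$ is played and succeeds is unbiased for $\langle x_{P_j},\boldsymbol\mu\rangle$. Combining these frequencies with the coefficients $a_j$ gives the same accuracy by Hoeffding's inequality.

**Step 4: Eliminate and sum.** Every survivor's value is now known to within $8\varepsilon$. Discard the plans whose estimate is more than $16\varepsilon$ below the best. An optimal plan survives, and all survivors are within $32\varepsilon$ of it.

A phase therefore has regret $O(KNL/\varepsilon)$, plus $O\big(NL\binom KN\big)$ for Step 1 of AIC. A phase with $\varepsilon<1$ begins only after the previous one ends, which forces $KNL/\varepsilon^2=O(T)$. Apart from the AIC term, the first phase costs $O(\min\{T,KNL\})$. Summing over the $O(\ln(2T))$ phases gives the stated bounds. Every distribution played is feasible. ∎
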